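# Collision Risks of Nonlinear Vehicle Platoons at Small Noise: Estimates Uniform in Length and Horizon without a Small-Gain Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the probability that at least one of $M$ vehicles in a nonlinear stochastic platoon loses a spacing margin $a$ within $T$ steps. A follower must match the speed of its predecessor, so the interconnection gain is one and small-gain reasoning does not apply. We consider identical predecessor-following vehicles with independent Gaussian noises of size $\sigma$. Near cruise, we assume smooth dynamics, a stable and strictly string-stable linearization, and a spacing policy with nonzero curvature. We take $a$ small, $\sigma\le a^4$, and initial errors and leader speed variations at most $a^3$. We prove that the risk is at most $MT\exp(-(1-o(1))a^2/(2\Sigma^2\sigma^2))$ for *all* $M$ and $T$, where $\Sigma$ is an explicit frequency integral, assumed positive, and $o(1)\to0$ as $a\to0$. A lower bound with the same exponent holds once $M$ and $T$ exceed a constant. Both bounds follow from a linearization theorem for exponentially long platoons and horizons, which needs neither monotone dynamics nor a known invariant measure. Under the same assumptions, the exponent can be estimated from a number of single-vehicle transitions independent of $M$ and $T$.

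## 1. Introduction

The safety of a platoon of autonomous vehicles (AVs) is measured by the probability that *some* vehicle comes too close to its predecessor at *some* time. One would like to obtain this probability from tests on one vehicle. Lavaei, Di Lillo, Censi and Frazzoli [1] approached the problem by constructing sub-barrier certificates from data and composing them under a small-gain condition. Two difficulties remain. First, their platoon has interconnection degree $0.01$, whereas the kinematics of a gap give the degree $1$ (see Remark 2.2). Second, their small-gain theorem concerns the product of the agents' collision sets. The union is treated by a relaxed bound in which each interaction takes its worst value.

For *linear* platoons, Vargas et al. [2] proved that string stability keeps error variances bounded along the string, and computed their limit. Collision risks of linear Gaussian platoons are studied in [3]. For nonlinear platoons there are deterministic sufficient conditions for string stability [4, 5]. Freidlin–Wentzell theory [6] describes small-noise exits of a system of fixed dimension, but gives no uniformity in $M$.

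There is a reason to doubt that the linear answer survives in a long nonlinear platoon. Long waves are almost undamped, so nonlinear errors accumulate. Heuristically, positions obey a Kardar–Parisi–Zhang equation [7], and cease to follow the linear model after about $\sigma^{-4}$ vehicles. Collisions become likely only when $MT$ is exponentially large in $\sigma^{-2}$. Treating the noise as a bounded disturbance is also insufficient: in the corresponding Hamilton–Jacobi equation, bounded forcing can make gradients grow logarithmically [8]. Results for such equations with random forcing, such as [9, 10], use a comparison principle. Vehicles with inertia generally have none.

Our main contribution is to prove that, at small noise and for a curved spacing policy, *gaps and speeds* do follow the linear model up to the exponential scale (Theorem 3.1). This determines the exponent of the collision risk for small margins, uniformly in length and horizon (Theorem 3.2). It also makes the exponent computable from single-vehicle data (Corollary 4.1).

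The result differs from the closest works in three respects. Compared with [1], it treats unit gain and the event that any vehicle collides, and it includes a matching lower bound. In return it needs Gaussian noise and is local around cruise. Compared with [2, 3], the dynamics are nonlinear. Compared with [9, 10], no comparison principle is assumed, and we obtain tail estimates with the correct Gaussian exponent.

Several classical ideas enter the proof. Our barrier is modelled on the Hopf–Cole transformation [11]. Lemma 5.4 is a version of Oleinik's inequality [12], proved by a Sturm-type argument [13]. The logarithm in Lemma 5.5 is the phenomenon found in [8]. The variance estimate in Lemma 6.1 parallels [10, Theorem 1.1]. Deducing gradient bounds from homogenization follows the strategy of [14, 15].

Section 2 describes the problem. Section 3 states the main theorems, and Section 4 gives their data-driven form. Sections 5 and 6 contain the deterministic and probabilistic parts of the method. All proofs are in the Appendix.

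## 2. Problem Description

### 2.1. Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm, $e_l$ for coordinate vectors, and $*$ for convolution on $\mathbb Z$. Kernels $g(j)$ vanish for $j\le0$, and $\hat g(\omega)=\sum_jg(j)e^{-\mathrm ij\omega}$. For a sequence $\phi$ and a fixed $\vartheta\in(0,1)$,
$$\nabla\phi(y)=\phi(y+1)-\phi(y),\quad S_r\phi(y)=\frac{\phi(y+r)-\phi(y)}r,\quad \langle\phi\rangle(y)=\sum_{j\ge1}\vartheta^j\phi(y-j).$$
In an array $u_s(y)$, the *row* $s$ is a vehicle index and $y$ is time. We put
$$Q(t,k;R)=\{(s,y)\in\mathbb Z^2:0\le s\le t,\ |y-k|\le Rt\}.$$
A *dyadic* number is one of $1,2,4,\dots$. The positive constants $C,c,R$ may change between occurrences. They depend only on dimensions and on the constants in the hypotheses. "Small" means below such a constant.

We use two standard inequalities [16]. If $Y$ is a function of independent variables and $Y^{(s)}$ is obtained by resampling the $s$-th one, then $\operatorname{Var}Y\le\frac12\sum_s\mathbb E(Y-Y^{(s)})^2$ (Efron–Stein). If $Y$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, then $\mathbb P\{Y-\mathbb EY\ge r\}\le e^{-r^2/(2\Lambda^2)}$ for $r\geq 0$.

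### 2.2. Stochastic Platoons

All variables are deviations from a cruise equilibrium.

**Definition 2.1.** A platoon consists of a leader with deterministic speed $\nu_0(k)$ and followers
$$x_i(k+1)=f\big(x_i(k),\nu_{i-1}(k),\xi_i(k)\big),\qquad i\ge1,\ k\ge0,\tag{2.1}$$
with deterministic initial states. The noises $\xi_i(k)\sim\mathcal N(0,\sigma^2I_m)$ are independent. The first two coordinates of $x_i\in\mathbb R^n$ are the gap $d_i$ and the speed $\nu_i$. The others are arbitrary actuator or controller states. The map $f$ is measurable, $f(0,0,0)=0$, and its first component is
$$d_i(k+1)=d_i(k)+\nu_{i-1}(k)-\nu_i(k).\tag{2.2}$$

Let $A,B,\Gamma$ be the Jacobians of $f$ at the origin in its three arguments, and set
$$G(\zeta)=e_2^\top(\zeta I-A)^{-1}B,\qquad H(\zeta)=e_1^\top(\zeta I-A)^{-1}\Gamma .$$
For small $p$, let $x^*(p)$ be the solution near zero of $f(x,p,0)=x$. By (2.2), its speed is $p$. Its gap $D(p)=e_1^\top x^*(p)$ is the *spacing policy*.

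**Assumption 1.** For some $K>1$:

1. The $C^3$ norm of $f$ on the ball of radius $1/K$ is at most $K$, and $\|A^k\|\le K(1-1/K)^k$ for all $k$.
2. $1-|G(e^{\mathrm i\omega})|^2\ge|1-e^{\mathrm i\omega}|^2/K$ for all $\omega$.
3. $|D''(0)|\ge1/K$.

Condition 2 is strict string stability; note that (2.2) forces $G(1)=1$. Condition 3 is generic, but it excludes an exactly constant time headway.

For a margin $a>0$, the collision set of a vehicle is $\{d\le-a\}$. The *collision risk* is
$$\mathcal R(M,T)=\mathbb P\{d_i(k)\le-a\text{ for some }1\le i\le M,\ 1\le k\le T\}.$$

**Remark 2.2.** Suppose that noise-free followers share a sub-barrier certificate as in [1]. That is, $\mathcal B(x)\ge\alpha|x|^2$ and $\mathcal B(x_i(k+1))\le\kappa\mathcal B(x_i(k))+\rho|x_{i-1}(k)|^2$, with $\kappa<1$. Taking $x_i=x_{i-1}=x^*(p)\neq0$ gives $(1-\kappa)\alpha\le\rho$. The small-gain condition of [1] requires the opposite strict inequality.

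**Case Study: Vehicle Platooning.** Take the optimal velocity law [17]
$$\nu_i(k+1)=\nu_i(k)+\tfrac45\big(V(d_i(k))-\nu_i(k)\big)+\xi_i(k),$$
where $V\in C^3$, $V(0)=0$, $V'(0)=\frac14$ and $V''(0)\ne0$. Then $G=0.2/(\zeta^2-1.2\zeta+0.4)$, $H=-5G$ and $D=V^{-1}$. With $X=|1-e^{\mathrm i\omega}|^2$ we find $|G|^{-2}=1+2X+10X^2$, so Assumption 1 holds. The poles are $0.6\pm0.2\mathrm i$. The impulse response therefore changes sign, and the map from a predecessor's trajectory to its follower's is not monotone.

## 3. Collision Risks for Platoons of Arbitrary Length

Let $x_i^{\rm lin}$ solve
$$x_i^{\rm lin}(k+1)=Ax_i^{\rm lin}(k)+B\nu_{i-1}^{\rm lin}(k)+\Gamma\xi_i(k)$$
with the same noise as (2.1), zero initial states, and $\nu_0^{\rm lin}=0$.

**Theorem 3.1.** Let Assumption 1 hold. There are $b_0,C>0$, depending only on $n,m,K$, with the following property. Suppose that
$$0<b\le b_0,\qquad0<\sigma\le b^4,\qquad\sup_i|x_i(0)|\le b^3,\qquad\sup_k|\nu_0(k)|\le b^3.\tag{3.1}$$
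Then, with probability at least $1-e^{-b^2/\sigma^2}$,
$$|x_i(k)-x_i^{\rm lin}(k)|\le Cb^{10/9}\qquad\text{for all }i,k\le e^{b^2/\sigma^2}.$$

The largest linear fluctuations in this range have order $b$, so the error is of lower order.

The noise of vehicle $i$ enters $d_i^{\rm lin}$ through $H$. That of vehicle $i-l$ enters through $-(1-G)G^{l-1}H$. Hence $\operatorname{Var}d_i^{\rm lin}(k)$ increases to $\sigma^2\Sigma^2$ as $i,k\to\infty$, where, as in the linear theory [2],
$$\Sigma^2=\frac1\pi\int_{-\pi}^{\pi}|H(e^{\mathrm i\omega})|^2\,\frac{1-\operatorname{Re}G(e^{\mathrm i\omega})}{1-|G(e^{\mathrm i\omega})|^2}\,d\omega .\tag{3.2}$$

**Theorem 3.2.** Let Assumption 1 hold, let $\Sigma\ge1/K$, and fix $\eta\in(0,1)$. There are $a_0,n_0$, depending only on $n,m,K,\eta$, with the following property. Suppose that $0<a\le a_0$ and $0<\sigma\le a^4$, and that all $|x_i(0)|$ and $|\nu_0(k)|$ are at most $a^3$. Put $\mathcal I=a^2/(2\Sigma^2\sigma^2)$. Then
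$$\mathcal R(M,T)\le MT\,e^{-(1-\eta)\mathcal I}\qquad\text{for all }M,T\ge1,\tag{3.3}$$
$$\mathcal R(M,T)\ge(1-\eta)\min\{1,\,MT\,e^{-(1+\eta)\mathcal I}\}\qquad\text{for all }M,T\ge n_0.\tag{3.4}$$

Thus the risk passes from nearly zero to nearly one at $\log(MT)=(1+o(1))\mathcal I$. For $M,T\ge n_0$, this does not depend on how the exposure $MT$ is divided between length and time.

**Case Study: Vehicle Platooning (continued).** Partial fractions in (3.2) give
$$\Sigma^2=\frac{375}{2\sqrt{21}}-\frac{25}2\approx28.4 .$$
The corresponding variance for the first follower alone is $175/39\approx4.49$. The interconnection therefore divides the exponent by about $6.3$, and this loss stays bounded however long the platoon is.

## 4. Data-Driven Estimation of the Risk

Suppose now that $f$ and $\sigma$ are unknown, while the hypotheses of Theorem 3.2 are prior knowledge. We use the following independent one-step experiments on a single vehicle.

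1. From each of the $n+1$ state–input pairs $\varrho e_l$, record one successor. Divide these successors by $\varrho$ to obtain the columns of $[\hat A\ \hat B]$.
2. From the origin, record $\hat N$ successors $x^+$. Let $\hat Q$ be the average of $x^+x^{+\top}$.
3. Compute $\hat V$ from the formula for $\sigma^2\Sigma^2$, with $(\hat A,\hat B,\hat Q)$ in place of $(A,B,\sigma^2\Gamma\Gamma^\top)$.

**Corollary 4.1.** Fix $\eta,\beta\in(0,1)$, and take $\varrho=c\eta$ and $\hat N=\lceil C\eta^{-2}\log(2/\beta)\rceil$. Assume the hypotheses of Theorem 3.2, with a larger $n_0$ and a smaller $a_0$ that also depends on $\beta$. With confidence at least $1-\beta$, the bounds (3.3) and (3.4) hold with $a^2/(2\hat V)$ in place of $\mathcal I$, simultaneously for all the stated $M,T$.

## 5. Exponential Barrier Certificates

We regard the vehicle index as the evolution variable. Each vehicle maps the whole position trajectory of its predecessor to its own. The following definition records what we use about this map.

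**Definition 5.1.** A *diffusive family* is a function $D$ and real kernels $g_p$, defined for small $|p|$, such that
$$D(0)=0,\quad\|D\|_{C^3}\le C,\quad|D''|\ge c,\quad|g_p(j)|+|\partial_pg_p(j)|\le C\vartheta^j,$$
$$\sum_jg_p(j)=1,\qquad\sum_jjg_p(j)=D'(p),\qquad1-|\hat g_p(\omega)|^2\ge c|1-e^{\mathrm i\omega}|^2 .$$
Put $\pi_s^p(y)=py-sD(p)$. An array $u$ is *$b$-regular* if $|\nabla u_s|\le b$ and $|u_s-u_{s-1}|\le Cb$ on $\mathbb Z$. It is a *$b$-chain on $Q$ with forcing $F\ge0$* if, in addition,
$$\big|u_s-\pi_s^p-g_p*(u_{s-1}-\pi_{s-1}^p)\big|\le C\langle|\nabla u_{s-1}-p|^2\rangle+F_s\tag{5.1}$$
at all points of $Q$ with $s\ge1$, for all $|p|\le3b$.

Replacing $(u,D(p),g_p)$ by $(-u,-D(-p),g_{-p})$ changes the sign of $D''$. Throughout this section $b$ is small, $R$ is large, and $\mu_0$ is the constant of Lemma A.2. On $Q(t,k;R)$ we write
$$\Phi=\sum_{s=1}^t\max_{|y-k|\le Rt}F_s(y).$$

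**Definition 5.2.** Operators $\mathcal L_s\phi(y)=\sum_{j\ge1}l_s(y,j)\phi(y-j)$ are *$\epsilon$-close* if $\sum_jl_s(y,j)=1$ and $|l_s(y,j)-g_0(j)|\le\epsilon\vartheta^j$. Their adjoints are $\mathcal L_s^*\rho(y)=\sum_jl_s(y+j,j)\rho(y+j)$. Positive sequences $\rho_0,\dots,\rho_t$ are *weights of mass $W$ at $(t,k)$* if $\rho_t(k)\ge1$ and
$$\mathcal L_s^*\rho_s\le\rho_{s-1},\quad|\nabla\log\rho_s|\le\mu_0,\quad\sum_y\rho_s(y)\le W,\quad\rho_s(y)\le e^{Ct-c|y-k|}.$$

Our barrier is $\mathcal B_s=\sum_y\rho_s(y)e^{\lambda\phi_s(y)}$. It yields an approximate maximum principle even though the kernels change sign.

**Lemma 5.3.** Let the $\mathcal L_s$ be $\mu_0$-close. In parts 1 and 2, assume that they have weights of mass $W$ at $(t,k)$, let $\phi$ be $b$-regular, and consider the inequality
$$\phi_s\le\mathcal L_s\phi_{s-1}+C\langle|\nabla\phi_{s-1}|^2\rangle+F_s\qquad(s\ge1).\tag{5.2}$$

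1. Suppose that, within $Q(t,k;R)$, we have $\phi_0\le0$ and (5.2) holds wherever $\phi_s>0$. Then $\phi_t(k)\le\Phi+Cb^{1/2}\log(2tW)$.
2. Let $e=\Phi+Cb^{1/2}\log(tW/b)$. Let $\Omega$ be the nearest-neighbour component of $\{\phi>\phi_t(k)-e\}$ in $\{0,\dots,t\}\times\mathbb Z$ that contains $(t,k)$. If (5.2) holds on $\Omega\cap Q(t,k;R)$, then $\Omega$ meets row $0$.
3. If $\mathcal L_s^*1\le1+C/s$, then weights of mass $(2t)^C$ exist.

Parts 1 and 3, with $\mathcal L_s=g_0*$, show that a $b$-chain on $Q(t,k;R)$ satisfies
$$|u_t(k)-z|\le\max_{|y-k|\le Rt}|u_0(y)-z|+\Phi+Cb^{1/2}\log(2t)\qquad(z\in\mathbb R).\tag{5.3}$$

**Lemma 5.4.** Let $D''>0$ and let $u$ be a $b$-chain on $Q(t,k;R)$. For $1\le r\le t$,
$$u_t(k+r)-2u_t(k)+u_t(k-r)\le C\big(r^2/t+\Phi+b^{1/2}\log(t/b)\big).$$

This one-sided estimate transfers a bound on average speeds to instantaneous speeds.

**Lemma 5.5.** Let $u$ be a $b$-chain on $Q=Q(t,k;R)$, with $t\ge3b^{-7/4}$. Let $0\le\delta\le b$, and suppose that
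$$\sum_{s\in I}\max_{y\in J}F_s(y)\le C\big(b^2|I|^{3/4}+\delta^2|I|\big)\tag{5.4}$$
for all rectangles $I\times J\subset Q$ with $|J|\le|I|/b$. Suppose also that $|S_ru_s|\le\gamma\le\frac14$ on $Q$ for some dyadic $r\le\gamma t$. Then
$$|\nabla u_t(k)|\le C\big(\gamma+b^{10/9}+\delta\log t\big).$$

If $\gamma t\ge1$ and $u$ oscillates by at most $\gamma^2t$ on $Q(t,k;R+1)$, the slope hypothesis holds with $2\gamma$. To see this, take $r\in(\gamma t/2,\gamma t]$.

To compare two noisy platoons, we need weights for operators with rough coefficients. The key observation is that the *logarithm of an adjoint solution is itself a chain*. Lemma 5.5 then keeps that solution positive.

**Lemma 5.6.** Let $\epsilon$ be small and $t\le\exp\exp(\epsilon^{-1/4})$. Any $\epsilon$-close operators have weights of mass $C$ at $(t,k)$.

## 6. Compositionality across Scales

The term $\delta\log t$ in Lemma 5.5 is too large for Theorem 3.1. We reduce it by composing blocks of vehicles. A block that is already known to be safe has an effective spacing policy, which includes the mean effect of the noise. Comparison with this policy lets us cross many scales at the price of one.

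Define positions by $h_0(k)=\sum_{l=0}^{k-1}\nu_0(l)$ and $h_i=h_{i-1}-d_i$, so that $\nabla h_i=\nu_i$. For $k<0$ set $h_i(k)=h_i(0)$ and $\xi_i(k)=0$. Define $h^{\rm lin}$ in the same way. For $1\le j\le20$, put
$$\delta=\sigma^{9/20},\qquad\ell_j=\sigma^{-j/10},\qquad\tau_j=\lceil e^{\ell_j}\rceil,\qquad q_j=\lfloor\tau_j^{1/10}\rfloor .$$

Let $\mathsf P_j$ be the following statement.

> For each $n,m,K$ there are $b_0,C$ such that Assumption 1 and (3.1) imply the following. Let $N=\lfloor\exp\min\{2\ell_j,b^2/\sigma^2\}\rfloor$. With probability at least $1-e^{-b^2/\sigma^2}$, for all $i,k\le N$,
> $$|x_i(k)-x_i^{\rm lin}(k)|\le Cb^{10/9},\qquad|x_i(k)|+|\xi_i(k)|\le Cb .$$
> If the initial states and $\nu_0$ vanish, then also $|h_i(k)|\le C(\delta^2i+i^{3/4})$.

**Lemma 6.1.** Let $j\le19$ and assume $\mathsf P_j$. There are $b_1,R,C$ such that, for small $\sigma$, the following holds on a noise event of probability at least $1-e^{-\sigma^{-3}}$.

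Let $i\le e^{\sigma^{-2}}$, $k\le e^{4\sigma^{-2}}$ and $\tau_j^2\le t\le\min\{i,k/R\}$. Take any trajectory of vehicles $i-t+1,\dots,i$ driven by this noise, whose states and input $\nu_{i-t}$ are bounded by $b_1$ at times $|y-k|\le Rt$. Then, for $1\le r\le r'\le t$,
$$|S_rh_i(k)|\le\max_{|y-k|\le r'}|S_{r'}h_i(y)|+C\Big(\delta+\frac{r'}t+\frac t{q_jr}\Big).\tag{6.1}$$

**Lemma 6.2.** The statement $\mathsf P_1$ holds. For $2\le j\le20$, the statements $\mathsf P_1,\dots,\mathsf P_{j-1}$ imply $\mathsf P_j$.

Since $\ell_{20}=\sigma^{-2}$, the statement $\mathsf P_{20}$ contains Theorem 3.1.

## 7. Discussion

Under Assumption 1, for small margins and small Gaussian noise, the collision exponent of a platoon is determined by the linearization of one vehicle. No small-gain condition is needed, and the required data do not grow with the length or the horizon.

The constants have not been optimized, and the proof requires very small noise. The theorems are therefore asymptotic laws and do not give numerical certificates at a prescribed noise level. Curvature of the spacing policy is essential to our proof. Nonlinear vehicles with $D''(0)=0$, heterogeneous vehicles and large margins are not covered.

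## Appendix

### A.1. Additional Lemmas

**Lemma A.1.** Let $(x,w,\xi)$ and $(x',w',\xi')$ solve $x(k+1)=f(x(k),w(k),\xi(k))$ from time $k_0$. Suppose that their initial states, inputs and noises are bounded by a small $b$. Put $U=(w-w',\xi-\xi')$, extended by zero before $k_0$. Then both states are $O(b)$, and for a suitable $\vartheta<1$,
$$\begin{aligned}x(k)-x'(k)={}&\sum_{j=1}^{k-k_0}A'(k-1)\cdots A'(k-j+1)\,[B'\ \Gamma'](k-j)\,U(k-j)\\&+O\big(\langle|U|^2\rangle(k)+\vartheta^{k-k_0}|x(k_0)-x'(k_0)|\big).\end{aligned}\tag{A.1}$$
Here primed matrices are Jacobians along the primed solution.

*Proof.* In an adapted norm, all state Jacobians near zero have norm at most some $\vartheta_0<1$. This gives the state bounds and
$$|x(k)-x'(k)|\le C\sum_j\vartheta_0^j|U(k-j)|+C\vartheta_0^{k-k_0}|x(k_0)-x'(k_0)|.$$
The one-step Taylor remainder is $O(|x-x'|^2+|U|^2)$. Sum these remainders, use Cauchy–Schwarz, and take $\vartheta\in(\vartheta_0,1)$. ∎

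We record its consequences. Put $\kappa(k,j)=e_1^\top A'(k-1)\cdots A'(k-j+1)B'(k-j)$. By (2.2), $\kappa(k,1)=1$. Summation by parts gives
$$\phi(k)-\sum_{j\ge1}\kappa(k,j)\nabla\phi(k-j)=\sum_{j\ge1}\big(\kappa(k,j)-\kappa(k,j+1)\big)\phi(k-j).\tag{A.2}$$
The coefficients on the right sum to one.

Let $A_p,B_p,\Gamma_p$ be the Jacobians at $(x^*(p),p,0)$. There the coefficients in (A.2) are $g_p(j)=e_2^\top A_p^{j-1}B_p$. Their first moment is $e_1^\top(I-A_p)^{-1}B_p=D'(p)$. The function $1-|\hat g_p|^2$ is even, vanishes at zero, and is Lipschitz in $p$ in the $C^2$ norm. So condition 2 of Assumption 1 persists for small $p$, and $(D,g_p)$ is a diffusive family. Likewise, the vehicle re-centred at $x^*(p)$ satisfies Assumption 1 with a uniform constant.

Let $\theta_p(j)=e_1^\top A_p^{j-1}\Gamma_p$ and $|x_i(0)|\le\alpha$. First compare $x_i$ with the solution that has the same inputs and vanishes for $k\le0$. Then compare that solution with $x^*(p)$, letting $k_0\to-\infty$. As long as earlier inputs and noises are small, (A.1) and (A.2) give, at every $k\in\mathbb Z$,
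$$\begin{aligned}h_i-\pi_i^p={}&g_p*(h_{i-1}-\pi_{i-1}^p)-\theta_p*\xi_i\\&+O\big(\langle|\nabla h_{i-1}-p|^2+|\xi_i|^2\rangle+\alpha\vartheta^{\max(k,0)}\big).\end{aligned}\tag{A.3}$$
The linear positions satisfy $h_i^{\rm lin}=g_0*h_{i-1}^{\rm lin}-\theta_0*\xi_i$ exactly.

**Lemma A.2.** There is $\mu_0>0$ with the following property. Let $\mathcal L$ be $\mu_0$-close, fix $C_1$, and let $\lambda$ be large in terms of $C_1$. If $|\nabla\log\rho|\le\mu_0$, $\lambda|\nabla\phi|\le\mu_0$ and $\sum\rho e^{\lambda\phi}<\infty$, then
$$\sum\rho\exp\big(\lambda\mathcal L\phi+\lambda C_1\langle|\nabla\phi|^2\rangle\big)\le\sum(\mathcal L^*\rho)e^{\lambda\phi}.$$

*Proof.* Put $v=\lambda\phi$ and $\mathcal E(y)=\sum_{j\ge1}\vartheta^{j/2}|\nabla v(y-j)|^2$. We have $|v(y-j)-v(y)|\le j\mu_0$ and $|v(y-j)-v(y)|^2\le j\sum_{l=1}^j|\nabla v(y-l)|^2$. Taylor expansion about $v(y)$ therefore gives
$$\mathcal Le^v-\exp\Big(\mathcal Lv+\frac{C_1}\lambda\langle|\nabla v|^2\rangle\Big)=e^v\Big[\tfrac12\mathcal Q(\nabla v)+O\big((\mu_0+C_1/\lambda)\mathcal E\big)\Big].$$
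Here $\mathcal Q(\nabla v)=g_0*v^2-(g_0*v)^2$. It is a quadratic form
$$\mathcal Q(z)(y)=\sum_{l,l'\ge1}\mathcal Q_{ll'}z(y-l)z(y-l'),\qquad|\mathcal Q_{ll'}|\le C\vartheta^{\max(l,l')}.$$
For finitely supported $v$, Parseval's identity gives
$$\sum_y\mathcal Q(\nabla v)=\|v\|_2^2-\|g_0*v\|_2^2\ge c\|\nabla v\|_2^2 .$$
Such gradients are dense in $\ell^2$. Hence $\sum_y\mathcal Q(z)\ge c\|z\|_2^2$ for all $z\in\ell^2$.

Take $z=(\rho e^v)^{1/2}\nabla v$. Since $|\nabla\log(\rho e^v)|\le2\mu_0$,
$$\sum\rho e^v\mathcal Q(\nabla v)=\sum\mathcal Q(z)+O(\mu_0)\|z\|_2^2,\qquad\sum\rho e^v\mathcal E\le C\|z\|_2^2 .$$
Sum the Taylor expansion against $\rho$. The result is nonnegative for small $\mu_0$ and large $\lambda$. ∎

The next kernel estimates are classical; see [18].

**Lemma A.3.** For $g=g_0$, $t\ge1$ and $0\le s\le t$,
$$\|g^{*t}\|_1\le C,\qquad\sum_j\big(\sqrt t+|j-tD'(0)|\big)|\nabla g^{*t}(j)|\le C,\qquad\sum_{j\ge Ct}j|g^{*s}(j)|\le e^{-t}.$$
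Consequently, a $b$-chain on $\{y\le k+1\}$ with $F\le Cb^2$ satisfies
$$|\nabla u_t(k)|\le C\big(\|\nabla u_0\|_\infty+b^2\sqrt t\big).\tag{A.4}$$

*Proof.* On $[-\pi,\pi]$, the function $\chi=\hat g\,e^{\mathrm i\omega D'(0)}$ satisfies $|\chi|\le e^{-c\omega^2}$, $|\chi'|\le C|\omega|$ and $|\chi''|\le C$. Parseval's identity gives
$$\|(j-tD'(0))^l\nabla^\iota g^{*t}\|_2\le Ct^{(l-\iota)/2-1/4}\qquad(l=0,1,2;\ \iota=0,1).$$
Cauchy–Schwarz yields the first two bounds. The third follows from $\sum_j\vartheta^{-j/2}|g^{*s}(j)|\le C^s$. For (A.4), iterate $u_s=g*u_{s-1}+O(b^2)$. ∎

**Lemma A.4.** Assume (3.1), and let $N\le e^{b^2/\sigma^2}$. With probability at least $1-e^{-3b^2/\sigma^2}$, the following bounds hold for all rows up to $N$, all times of modulus at most $2N^3$, all $r\le2N^3$, and all rectangles in this range:
$$|\xi_i(y)|\le Cb,\qquad|S_rh_i^{\rm lin}(y)|\le Cb/\sqrt r,\qquad|h_i^{\rm lin}(y)|\le Cb\sqrt i,$$
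$$\sum_{s\in I}\max_{y\in J}\langle|\nabla h_{s-1}^{\rm lin}|+|\xi_s|\rangle(y)\le C\sigma|I|\sqrt{\log(2|J|)}+Cb|I|^{3/4}.\tag{A.5}$$

*Proof.* Adding independent noise at negative times only increases the variance of a linear functional. We may therefore bound variances by Fourier integrals. These give $\operatorname{Var}h_i^{\rm lin}\le C\sigma^2i$ and
$$\operatorname{Var}S_rh_i^{\rm lin}\le\frac{C\sigma^2}{r^2}\int\frac{|1-e^{\mathrm ir\omega}|^2}{1-|G|^2}\,d\omega\le\frac{C\sigma^2}r .$$
In the extended model, speeds in rows $s,s'$ have covariance of modulus at most
$$C\sigma^2\int|G|^{|s-s'|}d\omega\le C\sigma^2(1+|s-s'|)^{-1/2}.$$
Thus a signed sum of one speed from each of $|I|$ consecutive rows has variance at most $C\sigma^2|I|^{3/2}$.

In (A.5), move the maximum inside the sum defining $\langle\cdot\rangle$. The resulting upper bound is a $C\sigma|I|^{3/4}$-Lipschitz function of the standardized noise. Its mean is at most $C\sigma|I|\sqrt{\log(2|J|)}$. Gaussian concentration and a union bound over $CN^C$ events finish the proof. ∎

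### A.2. Proofs of Statements

**Proof of Lemma 5.3.** *Part 1.* Take $\lambda=b^{-1/2}$ and $\mathcal B_s=\sum\rho_se^{\lambda\phi_s}$. Regularity gives $\phi_s(y)\le Cb(t+|y-k|)$. For large $R$, the points with $|y-k|>Rt$ therefore contribute at most $1$ to $\mathcal B_s$. The points with $\phi_s\le0$ contribute at most $W$. At all other points (5.2) holds, so Lemma A.2 gives
$$\mathcal B_s\le\exp\Big(\lambda\max_{|y-k|\le Rt}F_s(y)\Big)\mathcal B_{s-1}+W+1,\qquad\mathcal B_0\le W+1 .$$
Hence $e^{\lambda\phi_t(k)}\le(t+1)(W+1)e^{\lambda\Phi}$.

*Part 2.* Suppose that $\Omega$ misses row $0$. Let $e'=C_2b\log(t/b)$ with $C_2$ large, and add a constant to $\phi$ so that $\phi_t(k)-e=-e'$. Define $\tilde\phi=\phi$ on $\Omega$ and $\tilde\phi=-e'$ elsewhere. Then $\tilde\phi$ is $b$-regular and $\tilde\phi_0\le0$.

Where $\tilde\phi>0$, the two arrays agree within distance $cC_2\log(t/b)$. At such points of $Q(t,k;R)$, inequality (5.2) holds for $\tilde\phi$ with forcing $F+b/t$. Part 1 gives $e-e'\le\Phi+b+Cb^{1/2}\log(2tW)$. This is false if the constant in $e$ is large enough.

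*Part 3.* For a small constant $\mu$, put
$$z_s(y)=e^{s-t}\cosh\mu(y-k),\qquad\rho_s=\frac2{1+z_s}\prod_{s<s'\le t}(1+C/s').$$
We have $|\rho_s(y+j)/\rho_s(y)-1|\le\mu je^{2\mu j}z_s(y)/(1+z_s(y))$. Therefore
$$\mathcal L_s^*\rho_s\le\Big(1+\frac Cs\Big)\Big(1+\frac{C\mu z_s}{1+z_s}\Big)\rho_s\le\Big(1+\frac Cs\Big)\frac{1+z_s}{1+z_{s-1}}\rho_s=\rho_{s-1}.$$
The remaining requirements follow directly from the formula. ∎

**Proof of Lemma 5.4.** We compare $u$ with a smooth rarefaction wave. Let $s_0=b^{-3/2}$ and $\bar s=s+s_0$. Define $U$ on $(-3b,3b)$ by $U(0)=U'(0)=0$ and $U''(p)=\upsilon(|p|/b)$, where
$$\upsilon(z)=(z-2)_+^2/(3-z)^2 .$$
For a real parameter $y_0$, set
$$\psi_s(y)=\sup_{|p|<3b}\{p(y-y_0)-\bar sD(p)-s_0U(p)\}.$$
Since $U'$ diverges at $\pm3b$, there is a unique maximizer $p(s,y)=\psi_s'(y)$, and $\psi_s''=(\bar sD''+s_0U'')^{-1}$. Using $|\upsilon'|\le C(1+\upsilon)^{3/2}$, we obtain
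$$0<\psi_s''\le C/\bar s,\qquad|\psi_s'''|\le Cb^{-1}s_0^{-1/2}\bar s^{-3/2}.$$

Let $\pi$ be the tangent plane to $\psi$ at $(s,y)$, and let $p=p(s,y)$. This plane equals $\pi^p$ plus a constant. It is also tangent to $\psi$ at $(s-1,y-D'(p))$. Hence
$$g_p*(\psi_{s-1}-\pi_{s-1})(y)=\tfrac12v_p\,\psi_{s-1}''(y-D'(p))+O(\|\psi_{s-1}'''\|_\infty),$$
where $v_p=\sum_jg_p(j)(j-D'(p))^2=v_0+O(b)$. The Fourier condition in Definition 5.1 gives $v_0\ge c$.

Put $\chi_s=v_0/(2(\bar s-1)D''(0))$. The first term on the right above is at most $\chi_s+O(b/\bar s)$. It equals $\chi_s+O(b/\bar s)$ when $|p|\le2b$. Define
$$\phi_s=u_s-\psi_s-\sum_{s'=1}^s\chi_{s'},\qquad l_s(y,j)=g_{p(s,y)}(j).$$
Then $\phi$ is $4b$-regular, the operators are $\mu_0$-close, and $\mathcal L_s^*1\le1+C/\bar s$. Moreover,
$$|\nabla u_{s-1}(y-j)-p(s,y)|^2\le2|\nabla\phi_{s-1}(y-j)|^2+Cj^2/\bar s^2 .$$
By (5.1), $\phi$ satisfies (5.2) throughout the box, and $-\phi$ satisfies it where $|p(s,y)|\le2b$. The total additional forcing is at most
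$$C\sum_{s=1}^t\big(b/\bar s+\bar s^{-2}+b^{-1}s_0^{-1/2}\bar s^{-3/2}\big)\le Cb^{1/2}\log(t/b).$$
Thus Lemma 5.3(2) is available with $e=\Phi+Cb^{1/2}\log(t/b)$.

By the intermediate value theorem, choose $y_0$ so that $\phi_t(k-r)=\phi_t(k+r)$. Call this value $Z$. We claim that
$$Z-\phi_t(k)\le2e+Cb^{1/2}.$$
Assume that $Z-\phi_t(k)>2e$. Lemma 5.3(2) gives paths $P_\pm$ from $(t,k\pm r)$ to row $0$ on which $\phi>Z-e$. Let $\Omega$ be the component of $\{\phi<\phi_t(k)+e\}$ containing $(t,k)$. It is disjoint from both paths. By planarity, a path from $(t,k)$ to the far right must meet $P_+$, and a path to the far left must meet $P_-$. So $\Omega$ is bounded.

If $p(s,y)>2b$, then $\phi_s$ decreases on $[y,\infty)$. Such a point cannot lie in the bounded component $\Omega$. The same holds if $p(s,y)<-2b$. Therefore $-\phi$ satisfies (5.2) on $\Omega$ within the box, and $\Omega$ contains a point $(0,y_*)$ with $|p(0,y_*)|\le2b$.

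The interval $\{|p(0,\cdot)|\le2b\}$ has length $O(bs_0)$, and $\phi_0$ decreases away from it. Consequently,
$$\phi_t(k)+e>\phi_0(y_*)\ge\sup\phi_0-Cb^2s_0>Z-e-Cb^{1/2}.$$
This proves the claim. Adding back $\psi_t$, with $\psi_t''\le C/t$, proves the lemma. ∎

**Proof of Lemma 5.5.** By symmetry assume $D''>0$. Put
$$t_0=\lceil b^{-7/4}\rceil,\qquad\omega(s)=b^{10/9}(t_0/s)^{1/8}+\delta,\qquad v=u_{t-t_0}.$$
Since $9/4>20/9$, for $s\ge t_0$ we have
$$b^{1/2}\log(s/b)+b^2s^{3/4}+\delta^2s\le Cs\,\omega(s)^2 .$$
Let $r_0\le4bt_0$ be the least dyadic number not below $t_0\omega(t_0)$. For dyadic $r'\in[r_0,r)$, let $s(r')$ be the largest integer $s\in[t_0,t/2]$ with $s\omega(s)\le r'$. Then $r'\le s(r')$. Lemma 5.4, on the $s(r')$ rows preceding $v$, gives
$$S_{r'}v(y)-S_{r'}v(y-r')\le Cr'/s(r').$$
Since $S_{2r'}v(y)$ is the mean of $S_{r'}v(y)$ and $S_{r'}v(y+r')$, it follows that
$$S_{2r'}v(y)-\frac{Cr'}{s(r')}\le S_{r'}v(y)\le S_{2r'}v(y-r')+\frac{Cr'}{s(r')}.$$

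Until $s(r')$ reaches $\lfloor t/2\rfloor$, it at least doubles with $r'$, and $r'/s(r')\le2\omega(s(r'))$. Afterwards the errors form a geometric series with sum $O(\gamma)$. For $|y-k|\le Rt/2$, the slopes of $v$ at scale $\min(r,r_0)$ are therefore bounded by
$$\gamma'=C(\gamma+b^{10/9}+\delta\log t).$$
In this range $|v(y)-v(y')|\le\gamma'|y-y'|+br_0$.

Write $u_s=g_0*u_{s-1}+\mathcal N_s$. Then $|\mathcal N_s|\le Cb^2$ on $Q$, and $|\mathcal N_s|\le Cb$ everywhere. We have
$$\nabla u_t=(\nabla g_0^{*t_0})*v+\sum_{s=0}^{t_0-1}(\nabla g_0^{*s})*\mathcal N_{t-s}.$$
In the first term, subtract the constant $v(k-\lfloor t_0D'(0)\rfloor)$ from $v$. Lemma A.3 gives
$$|\nabla u_t(k)|\le C\big(\gamma'+br_0/\sqrt{t_0}+b^2\sqrt{t_0}+t_0e^{-t_0}\big)\le C(\gamma'+b^{9/8}).\qquad∎$$

**Proof of Lemma 5.6.** *Step 1: the logarithm is a chain.* Let $Z(p)=\sum_jg_0(j)e^{-pj}$, and set
$$D^\dagger=-\log Z,\qquad g_p^\dagger(j)=g_0(j)e^{-pj}/Z(p).$$
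We have $g_0^\dagger=g_0$ and $(D^\dagger)''(0)=-v_0\le-c$. Hence this is a diffusive family, with $\sqrt\vartheta$ in place of $\vartheta$.

Put $u(y)=\log\rho(-y)$. Applying an adjoint operator to $\rho$ transforms $u$ into
$$u^+(y)=\log\sum_j\big(g_0(j)+O(\epsilon\vartheta^j)\big)e^{u(y-j)}.$$
Suppose that $|\nabla u|\le b$ and $|p|\le3b$, and let $\Delta_j=u(y-j)-u(y)+pj$. The sum equals
$$e^{u(y)}Z(p)\Big(1+\sum_jg_p^\dagger(j)\Delta_j+O\big(\langle|\nabla u-p|^2\rangle+\epsilon\big)\Big).$$
It is positive. Taking logarithms gives (5.1) for the new family, with $F=C\epsilon$.

*Step 2: regularity is restored.* Fix a small $b\le\mu_0$, then a sufficiently small $\mu\le b^3$, and let $\epsilon$ be small in terms of both. Put $t_1=\lceil\exp(\epsilon^{-1/3})\rceil$. Suppose that
$$|\nabla u_0|\le b^3,\qquad|u_0(y)-u_0(y')|\le\mu(|y-y'|+t_1).\tag{A.6}$$
We claim that the first $t_1$ iterates are defined, that $|\nabla u_s|\le b$ for all of them, and that $|\nabla u_{t_1}|\le b^3$.

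First we prove $|\nabla u_s|\le Cb^{10/9}$ by induction. This bound in one row makes the next row defined and $b$-regular. For $s\le b^{-16/9}$, (A.4) closes the induction. For larger $s$, (5.3) bounds the oscillation on $Q(s,y;R+1)$ by
$$C\big((b^3+\epsilon)s+b^{1/2}\log(2s)\big)\le Cb^{20/9}s .$$
Lemma 5.5 with $\delta=\sqrt\epsilon$ then closes the induction, because $\sqrt\epsilon\log t_1\le2\epsilon^{1/6}$.

Next, (5.3) and (A.6) bound the oscillation on $Q(t_1,y;R+1)$ by $C\mu t_1$. Let $b^{(l)}=b^{(11/10)^l}$ and $t_2=\lfloor t_1/12\rfloor$. If the rows from $lt_2$ onward are $b^{(l)}$-regular, Lemma 5.5 bounds gradients from row $(l+1)t_2$ onward by
$$C\big(\sqrt\mu+(b^{(l)})^{10/9}+\epsilon^{1/6}\big)\le b^{(l+1)}.$$
By (5.1) these rows are $b^{(l+1)}$-regular. Twelve repetitions prove the claim, since $(11/10)^{12}>3$.

*Step 3: the weights.* Start from $\rho_t(y)=e^{-\mu|y-k|}$ and apply the adjoints successively. After every $t_1$ steps, replace the current $\rho$ by
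$$\rho+\tilde\rho/t,\qquad\tilde\rho=\rho*e^{-\mu|\cdot|}.$$
The new sequence lies between $\tilde\rho/t$ and $2\tilde\rho$. Since $|\nabla\log\tilde\rho|\le\mu$ and $\log(2t)\le\mu t_1$, its logarithm again satisfies (A.6). Step 2 keeps all these sequences positive, with $|\nabla\log\rho_s|\le\mu_0$.

Adjoints preserve mass, and each replacement multiplies it by at most $1+C/t$. So the mass is at most $C$. Finally, each step multiplies $\sum_y\rho(y)e^{\mu|y-k|/2}$ by at most $C$, which gives the tail bound. ∎

**Proof of Lemma 6.1.** Write $\tau=\tau_j$, $q=q_j$ and $\epsilon=\sigma^{1/30}$. Fix a small $b_1$, and let $\mathcal P=q^{-1}\mathbb Z\cap[-3b_1,3b_1]$. Let the integer $R_1$ be a constant $R$ for Lemma 5.3 with the weights of Lemma 5.6. For small $\sigma$, the number $q$ exceeds any fixed power of $1/\sigma$.

*Step 1: reference blocks.* Fix $p\in\mathcal P$, a row $i'$, and a time $k'\ge2R_1\tau$. Run vehicles $i'+1,\dots,i'+\tau$, with their own noises, on the window $|y-k'|\le2R_1\tau$. Start them at $x^*(p)$, behind a leader with position $p(y-k')$. Let $Y$ be the sum of their gaps at time $k'$.

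Call this reference *tame* if its states stay within $C\epsilon$ of $x^*(p)$, its noises are at most $C\epsilon$, and $|Y-\tau D(p)|\le C\delta^2\tau$. Apply $\mathsf P_j$ to the re-centred vehicle with $b=\epsilon$. Since $\epsilon^2/\sigma^2\ge4\ell_{19}$, the reference is tame with probability at least $1-\tau^{-3}$.

When the reference is not tame, redefine $Y=\tau D(p)$. Set $\bar D(p)=\mathbb EY/\tau$. This number does not depend on $(i',k')$, and
$$|\bar D(p)-D(p)|\le C\delta^2.\tag{A.7}$$

Take a tame reference, and a trajectory with the same noise whose states and input are bounded by $b_1$ on the window. Let $\phi$ be the difference of their positions, extended constantly outside the window. Outside the window, replace the reference Jacobians by $A_p,B_p$.

By (A.1) and (A.2), both $\phi$ and $-\phi$ satisfy (5.2) for $|y-k'|\le R_1\tau$. The operators are $C\epsilon$-close for the family re-centred at $p$, and $F\le C\vartheta^{\tau}$. Lemmas 5.6 and 5.3(1) yield
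$$\min_y\{h_{i'}(y)-p(y-k')\}-C\log\tau\le h_{i'+\tau}(k')+Y\le\max_y\{h_{i'}(y)-p(y-k')\}+C\log\tau,\tag{A.8}$$
with extrema over $|y-k'|\le R_1\tau$.

Now resample the noise of one vehicle in the reference. If both references are tame, the two positions of that vehicle differ by at most $C\epsilon$. The later vehicles have identical noises in the two references. The same comparison, applied to those vehicles, shows that $Y$ changes by at most $C\log\tau$. If either reference is not tame, the change is at most $C\tau$. The Efron–Stein inequality gives
$$\operatorname{Var}Y\le C\tau\log^2\tau.\tag{A.9}$$

*Step 2: composing blocks.* Let $t_*=q^2\tau$, and divide the $t_*$ vehicles after row $i'$ into $q^2$ blocks. For each block, consider the references with $p\in\mathcal P$ and with centres in $k'+\lfloor\tau/q\rfloor\mathbb Z$ within distance $2R_1t_*$ of $k'$. There are $O(q^4)$ of them.

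Call a block *bad* if one of its references is not tame or has $|Y-\mathbb EY|>\tau/q$. By (A.9), this has probability at most $Cq^6\tau^{-1}\log^2\tau\le q^{-3}$. Different blocks are independent. Hence more than $q$ blocks are bad with probability at most $(q^2)^qq^{-3q}=q^{-q}$.

Exclude this occurrence for all relevant $(i',k')$. There are at most $e^{C\sigma^{-2}}$ such pairs, so the remaining event has probability at least $1-e^{-\sigma^{-3}}$. It depends only on the noise.

On this event, go backward through the blocks. In a good block, move to a nearest reference centre and use (A.8), at a cost $C\tau/q$. In a bad block, keep the time fixed, at a cost $C\tau$. For all $p\in\mathcal P$ we obtain
$$\min_y\{h_{i'}(y)-p(y-k')\}-\frac{Ct_*}q\le h_{i'+t_*}(k')+t_*\bar D(p)\le\max_y\{h_{i'}(y)-p(y-k')\}+\frac{Ct_*}q,\tag{A.10}$$
with extrema over $|y-k'|\le2R_1t_*$.

*Step 3: an estimate along lines.* By the symmetry of (A.10), assume $D''>0$. Round $t$ down to a multiple of $t_*$; then still $t\ge q^2t_*$. Number the last rows $0,\dots,t$. Extend $h$ constantly outside its window, so that $|\nabla h_s|\le b_1$. Below, $s$ is a multiple of $t_*$, and non-integer times are rounded. All points used lie within $Ct$ of $k$; this fixes $R$.

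Put $\Psi(v)=\max_{p\in\mathcal P}(pv-\bar D(p))$. For $|v|\le C$ and $|y_0-k|\le Ct$, we claim that
$$h_t(y_0+vt)\le h_s(y_0+vs)+(t-s)\Psi(v)+Ct/q.\tag{A.11}$$
Define
$$\chi(y)=2b_1\sqrt{y^2+(qt_*)^2},\qquad\mathsf m(s)=\max_y\{h_s(y)-\chi(y-y_0-vs)\}.$$
Maximizers lie within $Cqt_*$ of $y_0+vs$, and $|\mathsf m(s)-h_s(y_0+vs)|\le Cqt_*\le Ct/q$.

Let $y$ be a maximizer in row $s+t_*$, and put $\bar y=y-y_0-v(s+t_*)$. Choose $p\in\mathcal P$ within $1/q$ of $\chi'(\bar y)$. For $|y'-y|\le2R_1t_*$, Taylor's formula gives
$$h_s(y')\le\mathsf m(s)+\chi(\bar y)+p(y'-y+vt_*)+Ct_*/q .$$
By (A.10), $\mathsf m(s+t_*)\le\mathsf m(s)+t_*\Psi(v)+Ct_*/q$. Summation proves (A.11).

*Step 4: three points.* Take $y_1<y_2<y_3$ within distance $2r'$ of $k$. Set
$$\psi_s(y)=\max_{p\in\mathcal P}\{p(y-y_0)-s\bar D(p)\},\qquad\phi=h-\psi .$$
By (A.7) and $D''\ge c$, for bounded $v$ every maximizer in $\Psi(v)$ is within $C\delta$ of the maximizer of $pv-D(p)$ on $[-3b_1,3b_1]$. The latter is Lipschitz in $v$ and equals $\pm3b_1$ when $\pm v\ge C$. Also, $\Psi$ is convex.

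We can therefore choose $y_0$, with $|y_0-k|\le Ct$, so that $\phi_t(y_1)=\phi_t(y_3)$. Call this value $Z$. The slopes of $\psi_t$ on $[y_1,y_3]$ differ by at most $C(\delta+r'/t)$. By (A.11), $\phi\ge Z-Ct/q$ on the two segments joining $(0,y_0)$ to $(t,y_1)$ and $(t,y_3)$.

Start at $(t,y_2)$. At each step, choose a slope $p$ attaining the maximum in $\psi$ at the current point, and apply the lower bound in (A.10). The corresponding plane lies below $\psi$ everywhere. We thus reach row $0$ by steps of length $O(t_*)$, along which $\phi\le\phi_t(y_2)+Ct/q$.

This sequence starts between the two segments, which meet in row $0$. It must therefore pass within $Ct_*$ of one of them. Hence $Z\le\phi_t(y_2)+Ct/q$. Adding back $\psi_t$ gives
$$\frac{h_t(y_3)-h_t(y_2)}{y_3-y_2}-\frac{h_t(y_2)-h_t(y_1)}{y_2-y_1}\le C\Big(\delta+\frac{r'}t+\frac{t/q}{\min(y_2-y_1,\,y_3-y_2)}\Big).$$
The triples $(k-r',k,k+r)$ and $(k,k+r,k+r+r')$ give the two sides of (6.1). ∎

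**Proof of Lemma 6.2 and Theorem 3.1.** Let $N$ be as in $\mathsf P_j$. Together with the first $N$ followers, consider the platoons obtained by deleting an initial group of followers. Keep the leader, the remaining initial states and the remaining noises.

Intersect the events of Lemma A.4 for these at most $N$ platoons with the events of Lemma 6.1 at levels $1,\dots,j-1$. The intersection has probability at least $1-e^{-b^2/\sigma^2}$. The rest of the argument is deterministic.

Let $\alpha\le b^3$ be the supremum of the initial states and $|\nu_0|$. Put
$$u=h-h^{\rm lin},\qquad\gamma=b^{10/9},\qquad T_i=N^2(N+1-i).$$
We prove by induction on the position $i$, for all these platoons at once, that
$$|\nabla u_i(k)|\le C_*\gamma\qquad(k\le T_i).\tag{A.12}$$
This is clear for $i=0$ and for $k<0$.

*Step 1: $u$ is a chain.* Assume (A.12) in the earlier rows. By Lemmas A.1 and A.4, states and inputs are $O(b)$ up to row $i$ and time $T_{i-1}$. Subtract the linear equation from (A.3). For $|p|\le3b$, the kernels $g_p-g_0$ and $\theta_p-\theta_0$ are $O(b\vartheta^l)$ at lag $l$, and the first has sum zero. So $u$ satisfies (5.1) with
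$$F_s(y)=Cb\langle|\nabla h_{s-1}^{\rm lin}|+|\xi_s|\rangle(y)+C\alpha\vartheta^{\max(y,0)}\le Cb^2 .$$
In particular, $|\nabla u_i|\le CC_*\gamma+Cb^2\le b$ before time $T_{i-1}$.

Extend the rows constantly after that time. We obtain a $b$-chain on $\{s\le i,\ y\le T_{i-1}\}$. The constants below do not depend on $C_*$. For $k\le T_i$, every window used ends before $k+CN\le T_{i-1}$.

By (A.5), the first term of $F$ satisfies (5.4) whenever $|I|\le\tau_1^3+1$, because $\sigma\sqrt{\ell_1}\le\delta^2$.

*Step 2: the largest scale.* Apply (5.3) successively to blocks of $\lceil\sigma^{-4}\rceil$ rows, and to one shorter block. Each full block costs at most $C(\alpha+\delta^2)$ per row. For $s\le i$ and $|y-k|\le i$, this gives
$$|u_s(y)-u_0(k)|\le C\big((\alpha+\delta^2)i+b^2i^{3/4}+b^{1/2}\log(2i)\big).\tag{A.13}$$

If $i\le b^{-16/9}$, then (A.4) proves (A.12). If $k<i-1$, deleting the first follower changes neither $x_i(k)$ nor $x_i^{\rm lin}(k)$, because information passes only one vehicle per step. In that case the induction hypothesis applies.

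Assume from now on that $i>b^{-16/9}$ and $k\ge i-1$. The right side of (A.13) is then at most $C\gamma^2i$. Take $t=\lfloor c_1i\rfloor$ with $c_1$ small, and a dyadic $r_1\in(\gamma t/2,\gamma t]$. Then
$$|S_{r_1}u_s(y)|\le C\gamma\qquad(s\le i,\ |y-k|\le i/2).$$
The windows used below lie at times at least $i/3$. There the second term of $F$ also satisfies (5.4).

If $t\le\tau_1^3$, Lemma 5.5 proves (A.12), since $\delta\log t\le C\sigma^{7/20}\le C\gamma$. This case always occurs when $j=1$.

*Step 3: descending through the levels.* Suppose that $t>\tau_1^3$. At scales at least $\tau_1$, Lemma A.4 shows that the slopes of $h$ and $u$ differ by at most $\gamma$. We work with $h$ in rows $i-t,\dots,i$.

First apply (6.1) at level $1$, to pass from $r_1$ to a dyadic scale in $(\delta t/2,\delta t]$. This costs $C\gamma$.

While the current scale $r'$ is at least $\tau_1^2$, choose the largest $l\le j-1$ with $r'\ge\tau_l^2$. Apply (6.1) at level $l$, using $\lfloor r'/\delta\rfloor$ rows, to pass to a dyadic
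$$r\in[r'/\sqrt{q_l},\,2r'/\sqrt{q_l}).$$
Each such step costs at most $C(\delta+\delta^{-1}q_l^{-1/2})\le C\delta$.

At level $l$ we have $\log r'\le C\ell_{l+1}$, and each step lowers $\log r'$ by at least $c\ell_l$. So there are at most $C\sigma^{-1/10}$ steps per level. Their total cost is at most $C\sigma^{7/20}\le C\gamma$. The time range shrinks by at most $t$ in total.

We arrive at a dyadic $r\in[\tau_1,\tau_1^2)$ with
$$|S_ru_s(y)|\le C\gamma\qquad(i-t\le s\le i,\ |y-k|\le i/4).$$
Lemma 5.5, on the last $\lceil r/\gamma\rceil\le\tau_1^3$ rows, gives $|\nabla u_i(k)|\le C\gamma$. Choosing $C_*$ large and then $b_0$ small closes the induction.

*Step 4: conclusion.* By (A.1) at the origin and (A.12),
$$|x_i-x_i^{\rm lin}|\le C(\gamma+b^2+\alpha)\le Cb^{10/9}.$$
The bounds on states and noises were obtained in Step 1. When $\alpha=0$, the bound on $h_i$ follows from (A.13) and Lemma A.4. This proves $\mathsf P_j$, and $\mathsf P_{20}$ gives Theorem 3.1. ∎

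**Proof of Theorem 3.2.** Apply Theorem 3.1 with $b=2Ka$, so that $b^2/\sigma^2\ge8\mathcal I$. Outside an event of probability at most $e^{-4\mathcal I}$,
$$|d_i(k)-d_i^{\rm lin}(k)|\le Ca^{10/9}\qquad(i,k\le e^{4\mathcal I}).$$
Also $\mathcal I\ge ca^{-6}$, which is large for small $a$.

The bound (3.3) is trivial if $MT\ge e^{\mathcal I}$. Otherwise, a Gaussian union bound gives
$$\mathcal R(M,T)\le MT\exp\big(-(1-Ca^{1/9})^2\mathcal I\big)+e^{-4\mathcal I}.$$
This implies (3.3).

For (3.4), monotonicity of the risk lets us assume $M,T\le e^{2\mathcal I}$. Place $L=\lfloor M/n_0\rfloor\lfloor T/n_0\rfloor$ disjoint squares of side $n_0$ in the array of noises. For each square, consider the linear gap of its last vehicle just after its last time. Split this gap into the part due to the square and a remainder. The first parts are independent across squares.

For $n_0$ large in terms of $n,m,K,\eta$, their variances are at least $(1-\eta')\sigma^2\Sigma^2$, where $\eta'=\eta^2/3600$. The remainders then have variance at most $\eta'\sigma^2\Sigma^2$. Outside an event of probability at most $2Le^{-9\mathcal I}\le e^{-4\mathcal I}$, every remainder has modulus at most $\eta a/20$.

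Each first part is below $-(1+\eta/10)a$ with probability at least $e^{-(1+\eta/2)\mathcal I}$. Hence
$$\mathcal R(M,T)\ge1-\exp\big(-Le^{-(1+\eta/2)\mathcal I}\big)-2e^{-4\mathcal I}.$$
Let $P=\min\{1,MTe^{-(1+\eta)\mathcal I}\}\ge e^{-2\mathcal I}$ and $\Lambda=e^{\eta\mathcal I/2}/(4n_0^2)$. By concavity, the right side is at least $(1-e^{-\Lambda}-2e^{-2\mathcal I})P$. For small $a$ this exceeds $(1-\eta)P$. ∎

**Proof of Corollary 4.1.** With probability at least $1-\beta$, two standard Gaussian estimates hold. All noises in the experiments have norm at most $\sigma L$, where $L=C\sqrt{\log(2\hat N/\beta)}$. The empirical second-moment matrix of the standardized noises at the origin is within $c\eta$ of the identity. Taylor's formula then gives
$$\|[\hat A\ \hat B]-[A\ B]\|\le C(\varrho+\sigma L/\varrho),\qquad\|\hat Q/\sigma^2-\Gamma\Gamma^\top\|\le C(c\eta+\sigma L^3).$$
Both errors can be made an arbitrarily small fixed multiple of $\eta$ by the choice of the constants and of $a_0$.

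By (2.2), the first row of $[\hat A\ \hat B]$ is exact. So the estimated transfer function also equals $1$ at $\zeta=1$. On this class of matrices, $1-\operatorname{Re}G$ and $1-|G|^2$ are even in $\omega$ and vanish at zero. After division by $|1-e^{\mathrm i\omega}|^2$, they are locally Lipschitz in $(A,B)$, uniformly in $\omega$, and the second is bounded below.

Hence $|\hat V/(\sigma^2\Sigma^2)-1|\le\eta/3$. Apply Theorem 3.2 with $\eta/3$, and use $(1-\eta/3)^2\ge1-\eta$ and $(1+\eta/3)^2\le1+\eta$. ∎
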